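# The Information Barrier for Importance Sampling at a Prescribed Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanz-Alonso showed that importance sampling cannot succeed until the sample size $N$ passes a barrier set by the $f$-divergence $D$ between target and proposal. The barrier is about $e^D$ for the Kullback–Leibler divergence and about $D$ for the $\chi^2$ divergence. With the same notion of success, we show that this is the true threshold only for success probabilities up to $(1-1/N)^{N-1}\approx 1/e$. Any larger probability requires passing a second barrier, which we determine for general $f$. Our bound is non-asymptotic, holds for every pair of measures whose divergence exceeds an explicit level, and is sharp up to two numerical constants. We also find the best attainable success probability, with an error bound uniform in $f$. At small tolerance $\delta$ and confidence $1/2$, the necessary sample sizes become $0.455\,D^2(e^D-1)/\delta^2$ and $0.455\,D(D+1)^2/\delta^2$, and these are asymptotically attained. The bounds for total variation and Hellinger distance now diverge as the measures become singular.

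**Keywords:** Anti-concentration; $f$-divergence; Importance sampling; Sample size.

## 1. Introduction

Consider a target $\mathbb P$ with density $g$ relative to a proposal $\mathbb Q$, and independent draws $v^1,\dots,v^N$ from $\mathbb Q$. The importance sampling and Monte Carlo estimators are
$$\pi^N(\phi)=\frac1N\sum_{n=1}^N g(v^n)\phi(v^n),\qquad \mathbb Q^N_{\rm MC}(\phi)=\frac1N\sum_{n=1}^N\phi(v^n).$$
Let $f:[0,\infty)\to\mathbb R$ be continuous and convex with $f(1)=0$, and suppose that $D=D_f(\mathbb P\|\mathbb Q)=\mathbb Q(f\circ g)$ is finite. Sanz-Alonso (2018) measures success by two conditions with tolerances $\epsilon,\delta>0$:

i) $\pi^N(1)\le 1+\epsilon$;

ii) $|\mathbb Q^N_{\rm MC}(f\circ g)-\mathbb Q(f\circ g)|\le\delta$.

His main theorem states that if both hold with positive probability, then
$$D\le \frac{f\{(1+\epsilon)N\}+(N-1)f(0)}{N}+\delta. \tag{1}$$
He deduces sample sizes below which one of the conditions fails with probability at least $1/2$. Put $U_f(x)=f(0)+\{f(x)-f(0)\}/x$ and let $L$ solve $U_f(L)=D$. However small the tolerances are, (1) excludes no sample size $N\ge L$. This paper determines what happens beyond $L$.

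Two examples suggest the answer. If $g$ equals $L$ with probability $1/L$ and vanishes otherwise, then $f\circ g$ has variance $V=\{D-f(0)\}^2(L-1)$. The normal approximation then asks for $N$ of order $V/\delta^2$. On the other hand, suppose that $g$ takes two values, the larger with probability $1/N$. Both estimates are exact whenever the larger value is drawn exactly once, which has probability
$$s_N=(1-1/N)^{N-1}.$$
These numbers decrease from $s_1=1$ and $s_2=1/2$ to $1/e$.

We prove that there is no third way to succeed. Let $p_N^*$ be the supremum of the probability that i) and ii) hold, over all pairs with divergence $D$. Then
$$p_N^*\approx\max\Big\{s_N,\ 2\Phi\big(\delta\sqrt{N/V}\big)-1\Big\}\qquad(N\ge L), \tag{2}$$
where for general $f$ the formula for $V$ involves a convex envelope. Moreover, $p_N^*$ equals $s_N$ exactly from $N=L$ up to a threshold of order $V/\delta^2$. A variance computation cannot prove this, because an estimator may have infinite variance and still be accurate with high probability. The main step is to show that a success probability above $s_N$ controls both the variance and the bias of a truncation of $f\circ g$.

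Several other works bound the sample size. Agapiou et al. (2017) give sufficient conditions in terms of the $\chi^2$ divergence, and Sanz-Alonso & Wang (2021) give necessary ones for the autonormalized method. Chatterjee & Diaconis (2018) find a cutoff at the exponential of the Kullback–Leibler divergence when $\log g$ is concentrated. Beh et al. (2026) refine this into an exact criterion for consistency of the average weight. Block & Shetty (2026) obtain matching bounds for estimating a normalizing constant. Their lower bounds concern the hardest pairs under a divergence constraint, whereas (1) and Theorem 1 below apply to every pair. Ben Gal (2026) studies how many samples are needed to certify an upper bound on the relative variance. To our knowledge, neither the second barrier nor the plateau at $s_N$ has been obtained before.

The probabilistic tools have the following origins. Lemma 1 is a classical concentration function inequality, proved by the method of Esseen (1968) and included for its constants. The constant $1/e$ appears in Fox, Kwan & Sauermann (2021) as an asymptotic bound on nonzero point probabilities of sparse Bernoulli sums. Lemma 2 is a finite-sample counterpart for intervals and arbitrary laws. Its proof combines the antichain argument of Erdős (1945) and Lubell (1966), a Bernoulli decomposition as in Aizenman et al. (2009), and a covariance estimate of the kind used in Stein's method (Chen, Goldstein & Shao, 2011).

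Section 2 treats sums of independent variables, and Section 3 finds the least variance compatible with a given divergence. Section 4 proves the main results. Section 5 applies them to Gaussian measures, and Section 6 discusses their limits.

*Notation.* We write $x_+=\max(x,0)$ and $\Phi$ for the standard normal distribution function. Constants implied by $O(\cdot)$ are universal.

## 2. Background on Sums of Independent Variables

Condition ii) asks a sum of independent variables to fall in a given interval. In this section $X,X_1,\dots,X_N$ are independent and identically distributed with median zero. No moments are assumed. We set
$$T=\max\{-1,\min(X,1)\},\qquad I=[a,a+1],\qquad p=\Pr(X_1+\dots+X_N\in I).$$

**Lemma 1.** *If $p>1/e$, then $N\,ET^2\le72$ and $N\Pr(X>1)\le36$.*

*Proof.* Let $\tilde X=X-X_1$ and $\Lambda=\frac N2E\min(\tilde X^2,1)$. Given $X$, we have $XX_1\le0$ with probability at least $1/2$. Hence $N\,ET^2\le4\Lambda$. Similarly $\Pr(|\tilde X|>1)\ge\Pr(X>1)$, so $N\Pr(X>1)\le2\Lambda$. It suffices to prove $\Lambda\le18$, and we may assume $\Lambda>0$.

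Let $k(u)=(1-|u|/\pi)_+$. The function
$$\frac1\pi\int k(u)e^{iux}\,du=\left\{\frac{\sin(\pi x/2)}{\pi x/2}\right\}^2$$
is non-negative, and is at least $8/\pi^2$ for $|x|\le1/2$. Also $|Ee^{iuX}|\le\exp\{-\frac12E(1-\cos u\tilde X)\}$. Apply Jensen's inequality to the law of $|\tilde X|$ reweighted by $\min(y^2,1)$. This gives
$$p\le\frac\pi8\int k(u)\,|Ee^{iuX}|^N du\le\frac\pi8\sup_{y>0}J(y),\qquad J(y)=\int k(u)\exp\left\{-\Lambda\frac{1-\cos uy}{\min(y^2,1)}\right\}du.$$

Put $J_0=\{\pi^3/(2\Lambda)\}^{1/2}$. Since $1-\cos z\ge2z^2/\pi^2$ for $|z|\le\pi$, we have $J(y)\le J_0$ for $y\le1$. For $y>1$, the exponential has period $2\pi/y$ and integral at most $J_0/y$ over one period. The sum of $k$ over any progression of spacing $2\pi/y$ is at most $1$ if $y\le2$, and at most $1+y/2$ if $y>2$. In both cases it is at most $y$, so again $J(y)\le J_0$. Thus $\Lambda\le\pi^5/(128p^2)<18$. ∎

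The next lemma locates the interval. Its threshold is optimal: if $N\ge2$ and $X$ equals $a$ with probability $1/N$ and zero otherwise, then $p=s_N$ for arbitrarily large $a$.

**Lemma 2.** *If $p>s_N$, then $a\le N\,ET+958$.*

*Proof.* Necessarily $N\ge2$, and Lemma 1 applies. Write $q_j=\Pr(X>j)$. Let $t$ be the least positive integer such that $Nq_t\le1/6$ or $q_{t+1}\ge q_t/2$. Then
$$Nq_j\le72\cdot2^{-j}\qquad(1\le j\le t), \tag{3}$$
and so $t\le9$. Put $q=q_t\le1/2$. Let $A,A_1,\dots,A_N$ be independent, with the law of $X$ given $X\le t$. Define
$$W=A_2+\dots+A_N,\qquad u_0=\Pr(A_1+W\in I),\qquad \theta=1-\sup_x\Pr(W\in[x,x+1]).$$

*Step 1: $u_0>\theta/5$.* If $Nq\le1/6$, then $u_0\ge p-Nq>1/e-1/6>1/5$, as required.

Otherwise let $B$ have the law of $X$ given $X>t$. Then $\Pr(A>0)\le1/2\le\Pr(B>t+1)$. We can therefore couple $A$ and $B$ so that $A>0$ implies $B>t+1$. Under this coupling $B-A>1$ always. Take independent copies $(A_n,B_n)$ and put
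$$S_k=B_1+\dots+B_k+A_{k+1}+\dots+A_N,\qquad u_k=\Pr(S_k\in I).$$
At most one $S_k$ lies in $I$. Conditioning on the number of $X_n$ that exceed $t$, we obtain
$$\sum_{k=0}^Nu_k\le1,\qquad p=\sum_{k=0}^Nc_ku_k,\qquad c_k=\binom Nkq^k(1-q)^{N-k}.$$

We claim that $c_k\le s_N$ for $k\ge1$. First, $c_N\le1/4<s_N$. For $1\le k<N$, maximizing over $q$ gives $c_k\le\bar c_k=\binom Nkk^k(N-k)^{N-k}N^{-N}$. Now $\bar c_k=\bar c_{N-k}$, and
$$\frac{\bar c_{k+1}}{\bar c_k}=\frac{(1+1/k)^k}{\{1+1/(N-k-1)\}^{N-k-1}}\le1\qquad(k\le N-k-1).$$
So $\bar c_k\le\bar c_1=s_N$, which proves the claim.

Since $p>s_N$, we must have $c_0>s_N$, and hence $q<1/N$. Then $c_{k+1}\le c_k/2$ for $k\ge1$. Consequently
$$s_N<p\le u_0+s_Nu_1+\tfrac12s_N(1-u_0-u_1).$$
Rearranging gives $u_0>(1-u_1)/(2/s_N-1)\ge(1-u_1)/5$. Finally $u_1\le1-\theta$, because $S_1=B_1+W$ with $B_1$ independent of $W$.

*Step 2: moments.* Let $R_n=\max(A_n,-1)$ and $\mu=ER_1$. The variable $A$ is stochastically smaller than $X$. Also $E\min(A^2,1)\le ET^2\le72/N$, since the conditioning removes only outcomes with $T^2=1$. By (3),
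$$N\mu\le N\,ET+\sum_{1\le j<t}Nq_j\le N\,ET+72,\qquad N\,ER_1^2\le72+\sum_{1\le j<t}(2j+1)Nq_j\le432.$$
It remains to prove that $d=a-N\mu$ is at most $886$. We may assume $d\ge50$.

*Step 3: the upper tail of $W$.* Put $y=a-t-1$. Since $\mu\ge-1$ and $t\le9$, Chebyshev's inequality gives
$$\Pr(W>y-1)\le\Pr\Big\{\sum_{n=2}^N(R_n-\mu)>d-12\Big\}\le\frac{432}{38^2}<\frac12.$$
A closed unit interval lies either in $(-\infty,y]$ or in $(y-1,\infty)$. In both cases it contains $W$ with probability at most $1-\Pr(W>y)$. Hence $\Pr(W>y)\le\theta$.

*Step 4: a covariance estimate.* Let $F(x)=\min\{(x-a+1)_+,1\}$, which equals one on $I$. Where $F(A_1+W)>0$, we have $\sum_nR_n\ge A_1+W>a-1$. By symmetry,
$$(d-1)u_0\le E\Big\{F(A_1+W)\sum_{n=1}^N(R_n-\mu)\Big\}=N\,E\{(R_1-\mu)F(A_1+W)\}.$$
Condition the last expectation on $W$. It vanishes if $W\le y$. Otherwise subtract $F(W)$ from the second factor and use $|F(A_1+W)-F(W)|\le\min(|A_1|,1)$. The Cauchy–Schwarz inequality bounds the result by $(432\cdot72)^{1/2}/N<177/N$. Steps 1 and 3 now give
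$$(d-1)u_0\le177\,\theta<885\,u_0.$$
Thus $d<886$. ∎

## 3. $f$-divergences and Least Variance

Put
$$h(x)=f(x)-f(0),\qquad\psi(x)=h(x)/x,\qquad H=D-f(0),\qquad D_0=f(0)+\tfrac32h(2)_+.$$
Convexity gives $D_0\ge0$. **From now on we assume $D>D_0$.** In particular $H>0$ and $h$ is not linear.

The function $\psi$ is continuous and nondecreasing. Its limit $\psi_\infty\in(0,\infty]$ bounds every chord slope of $h$. Since $h$ is not linear, $\psi<\psi_\infty$ everywhere, so $H=\mathbb P(\psi\circ g)<\psi_\infty$. For $0\le t<\psi_\infty$ define
$$\ell(t)=\inf\{x>0:\psi(x)\ge t\},\qquad\gamma(t)=t^2\ell(t),$$
and let $\Gamma$ be the greatest convex minorant of $\gamma$. The first barrier is $L=\ell(H)$, and $L>2$ because $\psi(2)<H$.

For $0\le b<H$ define
$$V_f(D,b)=r_b\,\Gamma\Big(\frac{H-b}{r_b}\Big)-(H-b)^2,\qquad r_b=1-\frac b{\psi_\infty},\qquad V=V_f(D,0). \tag{4}$$
The argument of $\Gamma$ lies in $[H-b,H]$. The next two lemmas identify $V_f(D,b)$ as the least variance that can remain after a part of $h\circ g$ with mean $b$ is discarded.

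Let $s\mapsto\alpha s-\beta$ be the left tangent to $\Gamma$ at $H$, and set
$$\kappa=\alpha-\beta/\psi_\infty,\qquad\eta=\kappa\delta/V.$$
Bounding $\Gamma$ below by this tangent in (4) gives
$$V_f(D,b)\ge V-\kappa b. \tag{5}$$
The parameter $\eta$ will control the error in (2).

In the four cases of Table 1, $\ell(t)$ equals $e^t$, $t$, $(1/2-t)^{-1}$ and $4(1-t)^{-2}$, respectively. Each $\gamma$ is convex, so the entries follow by substitution.

**Table 1.** The two barriers for four divergences.

| Divergence | $f(x)$ | $D_0$ | $L$ | $V_f(D,b)$ | Bound on $\eta$ |
|---|---|---|---|---|---|
| Kullback–Leibler | $x\log x$ | $3\log2$ | $e^D$ | $(D-b)^2(e^{D-b}-1)$ | $3\delta$ |
| $\chi^2$ | $x^2-1$ | $5$ | $D+1$ | $(D+1-b)^2(D-b)$ | $3\delta/D$ |
| Total variation | $\lvert x-1\rvert/2$ | $1/2$ | $1/(1-D)$ | $(D-\frac12-b)^2(L-1)$ | $4\delta/(D-\frac12)$ |
| Squared Hellinger | $(\sqrt x-1)^2$ | $1$ | $4/(2-D)^2$ | $(D-1-b)^2\{(1-b)L-1\}$ | $4\delta/(D-1)$ |

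**Lemma 3.** *Regard $Y=h\circ g$ as a random variable under $\mathbb Q$, and let $0\le b<H$. If a bounded variable $Z$ satisfies $Z\le Y_+$ and $EZ\ge H-b$, then $\operatorname{Var}Z\ge V_f(D,b)$.*

*Proof.* Replacing $Z$ by $cZ_+$ with $0<c\le1$ does not increase the variance. We may therefore assume that $0\le Z\le Y_+$ and $EZ=H-b$.

Set $g'=0$ where $Z=0$. Elsewhere let $g'\in(0,g]$ be the unique solution of $h(g')=Z$. Then $Eg'\le r_b$. This is clear if $\psi_\infty=\infty$, and otherwise follows by integrating $Y-Z\le\psi_\infty(g-g')$.

Let $s\mapsto\alpha's-\beta'$ support $\Gamma$ at $(H-b)/r_b$. Since $\Gamma(0)=0$, we have $\beta'\ge0$. Where $Z>0$, the inequality $\ell\{\psi(g')\}\le g'$ gives
$$Z^2=g'^2\psi(g')^2\ge g'\gamma\{\psi(g')\}\ge\alpha'Z-\beta'g'.$$
Where $Z=0$, both ends vanish. Hence $EZ^2\ge\alpha'(H-b)-\beta'r_b=r_b\Gamma\{(H-b)/r_b\}$. ∎

**Lemma 4.** *Let $\frac32h(2)_+<t<\psi_\infty$ and $0<r\le1$. There is a variable $G\ge0$, taking at most three values, such that $\Pr(G>0)\le1/2$ and*
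$$EG=r,\qquad Eh(G)=rt,\qquad Eh(G)^2=r\Gamma(t),\qquad\operatorname{Var}G\le4t^{-2}\operatorname{Var}h(G).$$
*For $t=H$ it satisfies $0\le h(G)\le\kappa$. Moreover,*
$$LH\le\kappa,\qquad0<V\le\kappa H. \tag{6}$$

*Proof.* The function $\ell$ is nondecreasing and left-continuous, and tends to infinity at $\psi_\infty$. Thus $\gamma$, extended by $+\infty$, is lower semicontinuous and superlinear on $\mathbb R$. The convex envelope of such a function is attained by a mixture of at most two points (Hiriart-Urruty & Lemaréchal, 1993, §X.1.5). So there are $t_1\le t\le t_2$, possibly equal, and positive weights $\lambda_1+\lambda_2=1$ with
$$\sum_i\lambda_it_i=t,\qquad\sum_i\lambda_i\gamma(t_i)=\Gamma(t).$$

Any line supporting $\Gamma$ at $t$ meets $\gamma$ at $t_1$ and $t_2$. On $[0,t_2]$ it lies below $s\mapsto s^2\ell(t_2)$, with equality at $t_2$. Its slope is therefore at least $2t_2\ell(t_2)>0$, and
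$$0\le\gamma(t_1)\le t_2\ell(t_2)(2t_1-t_2).$$
Hence $t_1\ge t/2>\psi(2)_+$. The points $x_i=\ell(t_i)$ thus exceed $2$ and satisfy $\psi(x_i)=t_i$.

Give $G$ mass $r\lambda_i/x_i$ at $x_i$, and put the remaining mass at zero. The three identities follow directly. The chord slopes of $h$ on $\{0,x_1,x_2\}$ are at least $t_1\ge t/2$, which gives the variance inequality.

If $t=H$, then $h(x_i)=\gamma(t_i)/t_i=\alpha-\beta/t_i\le\kappa$, and $h(x_2)=x_2t_2\ge LH$. Taking also $r=1$ gives $0<V=\operatorname{Var}h(G)\le\kappa H$. ∎

## 4. Main Results. Sharp Necessary Sample Size

The first theorem gives the second barrier. It does not use condition i).

**Theorem 1 (Necessary sample size).** *Suppose that $D_0+2000\,\delta<D<\infty$. If ii) holds with probability greater than $(1-1/N)^{N-1}$, then*
$$N\ge\frac{V_f(D,2000\,\delta)}{300\,\delta^2}. \tag{7}$$

*Proof.* Let $m$ be a median of $Y=h\circ g$. We have $\mathbb Q(g>2)<1/2$, and $h\le h(2)_+$ on $[0,2]$. Hence $m\le h(2)_+$. With $T$ as in Section 2, put
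$$w=2N\delta,\qquad X=(Y-m)/w,\qquad Z=m+wT.$$
Condition ii) says that $\sum_nX_n\in[a,a+1]$, where $a=N(H-\delta-m)/w$. Lemmas 1 and 2 give
$$\operatorname{Var}Z\le\frac{72w^2}N=288N\delta^2,\qquad EZ\ge H-\delta-\frac{958w}N\ge H-2000\,\delta. \tag{8}$$

If $m>w$, then $ET\le1/2$ yields $EZ\le m+w/2<\frac32h(2)_+$. This contradicts (8) and the hypothesis on $D$. Therefore $m\le w$, and $Z\le\max(Y,m-w)\le Y_+$. Lemma 3 and (8) now give (7). ∎

For $N\ge2$ we have $s_N\le1/2$. For $N=1$, condition ii) requires $g(v^1)>2$ under the hypothesis on $D$, and this has probability below $1/2$. Table 1 therefore gives the following.

**Theorem 2 (Necessary sample size: four divergences).** *Let $b=2000\,\delta$, and assume in each case that $D_0+b<D<\infty$.*

1. *Kullback–Leibler. If $300N\delta^2<(D-b)^2(e^{D-b}-1)$, then $|\pi^N(\log g)-\mathbb P(\log g)|>\delta$ with probability at least $1/2$.*
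2. *$\chi^2$. If $300N\delta^2<(D+1-b)^2(D-b)$, then $|\pi^N(g)-\mathbb P(g)|>\delta$ with probability at least $1/2$.*
3. *Total variation. If $300N\delta^2<(D-\frac12-b)^2D/(1-D)$, then ii) fails with probability at least $1/2$.*
4. *Squared Hellinger. If $300N\delta^2<(D-1-b)^2\{4(1-b)(2-D)^{-2}-1\}$, then ii) fails with probability at least $1/2$.*

For the rest of the section, fix $D\in(D_0,f(0)+\psi_\infty)$ and let the pair vary. The next result shows that the probability threshold in Theorem 1 is exact, and that (7) has a converse with different numerical constants.

**Theorem 3 (Sharpness).**

*(a) For every $N\ge L$, some pair with divergence $D$ satisfies i) and ii) with $\epsilon=\delta=0$ with probability at least $s_N$. Hence, if $2000\,\delta<D-D_0$,*
$$p_N^*=(1-1/N)^{N-1}\qquad\text{whenever}\qquad L\le N<\frac{V_f(D,2000\,\delta)}{300\,\delta^2}.$$

*(b) If $\delta<D-D_0$ and $\epsilon\ge2\delta/H$, then for every $N$,*
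$$p_N^*\ge1-\frac{8V_f(D,\delta/2)}{N\delta^2}.$$

*Proof.* Take $\mathbb Q$ uniform on $[0,1]$.

(a) Let $g=x$ on a set of measure $1/N$, and $g=(N-x)/(N-1)$ elsewhere. As $x$ runs from $1$ to $N$, the divergence moves continuously from $0$ to $U_f(N)\ge D$. Choose $x$ so that it equals $D$. With probability $s_N$, exactly one draw falls in the set. The empirical law of $g$ then equals its law under $\mathbb Q$. The matching upper bound is Theorem 1.

(b) Put $b=\delta/2$. For large $y$, take $G$ from Lemma 4 with $r=1-b/\psi(y)$ and $t=(H-b)/r$. Choose a set $B\subset\{G=0\}$ of measure $b/h(y)$, and let $g=G+y1_B$. Then $Eg=1$ and $Eh(g)=H$, so $g$ defines a pair with divergence $D$.

As $y\to\infty$, the probability that some draw falls in $B$ tends to zero. Also $\operatorname{Var}h(G)\to V_f(D,b)$, by continuity of $\Gamma$. Suppose that no draw falls in $B$. Then ii) holds if the sample mean of $h(G)$ is within $\delta/2$ of its expectation, and i) holds if the sample mean of $G$ is within $\epsilon$ of its expectation. Since $t\epsilon\ge\delta$, Chebyshev's inequality bounds the probability of each deviation by $4\operatorname{Var}h(G)/(N\delta^2)$. ∎

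To make (2) precise we use the Berry–Esseen theorem (Feller, 1971, §XVI.5) in the following form. Suppose that independent, identically distributed summands lie within $K$ of their mean, and that their sum has variance $s^2>0$. Then the probability that the sum lies in any given interval is within $O(K/s)$ of its normal approximation.

**Theorem 4 (Best success probability).** *There is a universal constant $C$ with the following property. If $2000\,\delta<D-D_0$ and $\epsilon\ge\eta^{1/2}$, then for every $N\ge L$,*
$$\Big|\,p_N^*-\max\Big\{s_N,\ 2\Phi\big(\delta\sqrt{N/V}\big)-1\Big\}\Big|\le C\eta^{1/3}.$$

*Proof.* We may assume that $\eta$ is below any fixed universal constant. Put $\tau=\delta\sqrt{N/V}$. By (6),
$$\delta/H\le\eta,\qquad H\delta/V\le\eta,\qquad\delta^2/V\le\eta^2. \tag{9}$$

*Lower bound.* By Theorem 3(a) we may assume $2\Phi(\tau)-1>1/e$, so that $\tau>0.4$. Take $g=G$ from Lemma 4 with $t=H$ and $r=1$. By the Berry–Esseen theorem, ii) has probability $2\Phi(\tau)-1$ up to an error $O(\kappa/\sqrt{NV})=O(\eta/\tau)$. By Chebyshev's inequality and (9), i) fails with probability at most $4V/(N\epsilon^2H^2)\le4\eta/\tau^2$. Both errors are $O(\eta)$.

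*Upper bound.* Take any pair for which ii) has probability greater than $s_N$, and keep the notation of the proof of Theorem 1. By (5) and (7), $\tau^2\ge(1-2000\eta)/300\ge1/600$. Together with (9) and $m_+\le H$, this gives
$$1/N=O(\eta^2),\qquad m_+/w=O(\eta).$$

We now truncate at the lower level $\zeta=\eta^{1/2}$. Let $\mathcal E=\{|X|\le\zeta\}$ and $\rho=\Pr(\mathcal E^c)$. Lemma 1 gives
$$\rho\le\frac{72}{N\eta}=O(\eta),\qquad E(|T|1_{\mathcal E^c})\le\frac{72}{N\zeta}.$$
Define $Z'=Y$ on $\mathcal E$ and $Z'=\min(m,0)$ elsewhere. Then $Z'\le Y_+$ and $Z-Z'=(wT+m_+)1_{\mathcal E^c}$. By (8), $EZ'\ge H-b$ with $b=O(\delta/\zeta)$, and $b<H$ by (9). Lemma 3 and (5) yield
$$\operatorname{Var}Z'\ge V\{1-O(\zeta)\}.$$

Let $\nu$ and $\sigma^2$ be the mean and variance of $X$ given $\mathcal E$. Then $\nu^2\le ET^2=O(\eta^2)$, and so
$$\frac{\operatorname{Var}Z'}{w^2}\le E\Big(\frac{Z'-m}w-\nu\Big)^2\le\sigma^2+\rho\Big(\frac{m_+}w+|\nu|\Big)^2=\sigma^2+O(\eta/N).$$
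Since $4NV/w^2=\tau^{-2}\le600$, the last two displays give
$$4N\sigma^2\ge\tau^{-2}-O(\zeta). \tag{10}$$

Let $N'$ be the number of draws in $\mathcal E$. By Markov's inequality, $N'\ge(1-\zeta)N$ except with probability at most $\rho/\zeta=O(\zeta)$. Condition on which draws lie outside $\mathcal E$ and on their values. Then ii) asks a sum of $N'$ independent, identically distributed variables, each bounded by $\zeta$, to lie in a fixed unit interval. The variance of this sum is $s^2=N'\sigma^2$.

Put $\Psi(u)=2\Phi(u^{-1/2})-1$ for $u>0$, and $\Psi(u)=1$ for $u\le0$. This function is nonincreasing and Lipschitz. By the Berry–Esseen theorem, the conditional probability of ii) is at most $\Psi(4s^2)+O(\zeta/s)$. It is also at most $1\le\Psi(4s^2)+4s^2$. Since $\min(\zeta/s,s^2)\le\zeta^{2/3}$, it is at most $\Psi(4s^2)+O(\eta^{1/3})$.

When $N'\ge(1-\zeta)N$, (10) gives $\Psi(4s^2)\le\Psi(\tau^{-2})+O(\zeta)$. Averaging shows that ii) has probability at most $2\Phi(\tau)-1+O(\eta^{1/3})$. ∎

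**Remark 1 (Exact constants).** Fix $\epsilon>0$ and $p\in[1/2,1)$. Let $N_p$ be the least $N$ at which some pair with divergence $D$ succeeds with probability greater than $p$. By (6), $V/\delta^2\ge L/\eta^2$. Theorems 1 and 4 therefore show that, as $\eta\to0$ with $2000\,\delta<D-D_0$,
$$N_p\sim z_p^2\,V/\delta^2,\qquad z_p=\Phi^{-1}\{(1+p)/2\}.$$
The gain over the first barrier is thus at least of order $\eta^{-2}$. In particular,
$$N_p\sim z_p^2\,\frac{D^2(e^D-1)}{\delta^2}\quad\text{(Kullback–Leibler)},\qquad N_p\sim z_p^2\,\frac{D(D+1)^2}{\delta^2}\quad(\chi^2).$$
The first relation holds as $\delta\to0$, uniformly in $D\ge3$. The second holds as $\delta/D\to0$ with $D\ge6$. At confidence $1/2$ the constant is $z_{1/2}^2\approx0.455$.

**Remark 2 (Bounded divergences).** For total variation and squared Hellinger distance, the sample size required by (1) never exceeds $(\epsilon/2+\delta)^{-1}$ and $4(1+\epsilon)(\epsilon+\delta)^{-2}$, respectively. For any fixed, sufficiently small $\delta$, the bounds in Theorem 2 grow like $(1-D)^{-1}$ and $(2-D)^{-2}$. These distances therefore do detect the cost of nearly singular measures.

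**Remark 3 (A fixed pair).** Suppose that $h\ge0$, as for $f(x)=x^2-1$. In the proof of Theorem 1 we then have $Z=\min(Y,m+w)$ and $m+w\le4N\delta$. So the hypotheses of that theorem imply
$$E(Y-4N\delta)_+\le E(Y-Z)\le2000\,\delta. \tag{11}$$
Splitting $Y=Z+(Y-Z)$ and using (8) gives $E|\mathbb Q^N_{\rm MC}(f\circ g)-D|\le4017\,\delta$. Markov's inequality provides a converse. For each such pair, accuracy with probability above $s_N$ is therefore equivalent to accuracy in mean, up to a universal factor in the tolerance.

## 5. Examples

We return to the Gaussian shifts considered by Sanz-Alonso (2018). Let $\mathbb Q=\mathcal N(0,1)$, $\mathbb P=\mathcal N(\mu,1)$ and $f(x)=x^2-1$, so that $D=e^{\mu^2}-1$. Table 2 uses his tolerance $\delta=0.1$. It compares Theorem 2 with $L$, which is the most that (1) can require.

**Table 2.** Necessary sample sizes from the $\chi^2$ divergence.

| $\mu$ | First barrier $L$ | Theorem 2 |
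|---|---|---|
| $2.5$ | $5.2\times10^2$ | $1.1\times10^7$ |
| $3$ | $8.1\times10^3$ | $1.6\times10^{11}$ |
| $3.5$ | $2.1\times10^5$ | $3.0\times10^{15}$ |

These bounds use only the value of $D$. Using the law of $g$ as well, (11) gives the exact exponent as $\mu\to\infty$ with $\epsilon$ and $\delta$ fixed. Here $Y=e^{2\mu v-\mu^2}$ with $v$ standard normal, and
$$E(Y1_{v>x})=e^{\mu^2}\Phi(2\mu-x),\qquad E(Y^21_{v\le x})=e^{6\mu^2}\Phi(x-4\mu).$$

Suppose that ii) has probability above $1/2$, and define $x$ by $e^{2\mu x-\mu^2}=8N\delta$. Then (11) gives $e^{\mu^2}\Phi(2\mu-x)\le4000\,\delta$. Hence $x\ge\{2+\sqrt2-o(1)\}\mu$, and so $\log N\ge\{3+2\sqrt2-o(1)\}\mu^2$.

Conversely, take $x=(2+\sqrt2)\mu$. The two expectations above are $O(1/\mu)$ and $O\{e^{(3+2\sqrt2)\mu^2}/\mu\}$. For $N\ge e^{(3+2\sqrt2)\mu^2}$, the mean absolute error in ii) therefore tends to zero. Condition i) holds with probability tending to one, because $D/N\to0$.

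The sample size needed by this family at confidence $1/2$ is thus $D^{3+2\sqrt2+o(1)}$. The easiest pairs need order $D^3$, and (1) requires order $D$.

## 6. Conclusion

An $f$-divergence imposes two barriers on importance sampling. At the first, success becomes possible, and the best probability of success is $(1-1/N)^{N-1}$. No larger probability is possible until the second barrier, after which the best probability follows a normal law.

The results have three limits. First, some lower bound on $D$ is needed in Theorem 1: for total variation, a density with values $0$ and $2$ has $D=D_0$ and satisfies ii) surely. Second, the constants $300$ and $2000$ are not optimized, so (1) can be the stronger bound at coarse tolerances. Third, the second barrier is specific to independent draws and to the unnormalized estimator in ii). If $g$ takes only the values $0$ and $L$, the autonormalized estimate of $\mathbb P(\psi\circ g)$ is exact after a single draw with positive weight. Finding the exact right endpoint of the plateau in Theorem 3, for a fixed tolerance, remains open.

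## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. & Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* **32**, 405–431.

Aizenman, M., Germinet, F., Klein, A. & Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* **143**, 219–238.

Beh, J., Flayac, E., Morio, J. & Simatos, F. (2026). Consistency considerations for rare-event importance sampling. arXiv:2611.10094.

Ben Gal, E. (2026). Finite-sample lower bounds for estimating the relative variance in importance sampling. arXiv:2612.08027.

Block, A. & Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. *Proc. 39th Conference on Learning Theory*, PMLR **336**, 760–790.

Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

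Chen, L. H. Y., Goldstein, L. & Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51**, 898–902.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9**, 290–308.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley.

Fox, J., Kwan, M. & Sauermann, L. (2021). Combinatorial anti-concentration inequalities, with applications. *Math. Proc. Cambridge Philos. Soc.* **171**, 227–248.

Hiriart-Urruty, J.-B. & Lemaréchal, C. (1993). *Convex Analysis and Minimization Algorithms II*. Springer.

Lubell, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* **1**, 299.

Sanz-Alonso, D. (2018). Importance sampling and necessary sample size: an information theory approach. *SIAM/ASA J. Uncertain. Quantif.* **6**, 867–879. Statements are quoted from the 2016 preprint, arXiv:1608.08814.

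Sanz-Alonso, D. & Wang, Z. (2021). Bayesian update with importance sampling: required sample size. *Entropy* **23**, 22.
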